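\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,noend,ruled,noline]{algorithm2e}
\SetArgSty{textnormal}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathtt{MC}}
\newcommand{\bid}{\boldsymbol{\mu}}
\newcommand{\opt}{\boldsymbol{\mu}^o}
\newcommand{\pred}{\hat{\boldsymbol{\mu}}}
\newcommand{\low}{\boldsymbol{\ell}}
\newcommand{\ibs}{\textnormal{\textsc{InterleavedSearch}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Multi-Platform Autobidding with One Binary Search per Platform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser bids on $m$ platforms, each with $n$ bid levels and diminishing
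returns. She wants the largest total value that her budget and her
return-on-spend target allow, and she can learn the value and cost of a bid only
by querying it. Aggarwal, Gupta, Tan and Zhao showed that $O(m\log(mn)\log n)$
queries suffice to find an optimal fractional strategy.

We give a short, self-contained proof of a stronger bound: $m\ceil{\log_2(n+1)}$
queries suffice, which is optimal for deterministic algorithms up to an additive
$m$. We run one binary search on each platform and show that, at every moment,
the data already collected let one of the searches advance. Given a prediction
of the optimum with error $\eta$, the same argument yields $O(m\log(\eta+2))$
queries in place of the earlier $O(m\log(m\eta)\log\eta)$, and $2m$ queries when
the prediction is correct.
\end{abstract}

\section{Introduction}

An advertiser who buys on several platforms has to choose a bid for each one.
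These choices are linked by a common budget and a common return-on-spend (ROS)
target. She does not know how any platform will respond to a bid until she tries
it, and trials are expensive. How many does she need in order to bid optimally?

Aggarwal, Gupta, Tan and Zhao~\cite{AGTZ25} formalized this question for $m$
platforms with $n$ bids each. Their main theorem says that an exactly optimal
fractional strategy can be found deterministically with $O(m\log(mn)\log n)$
queries. Their algorithm nests two searches. The outer one looks for the optimal
marginal cost by a median-of-medians rule, and the inner one evaluates each
candidate by a fresh binary search on every platform. They also show how to
exploit an untrusted prediction of the optimum, and they ask whether the gap to
their $\Omega(m\log n)$ lower bound can be closed.

In this paper we show that the outer search can be dropped. Doing so removes
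most of the proof, together with the factor $\log(mn)$.

\subsection{Our Results}

We prove the query bound of~\cite[Theorem~1]{AGTZ25}, in the same model and in a
stronger form, by means of a simpler algorithm. The algorithm, \ibs, finds an
optimal fractional strategy with at most $m\ceil{\log_2(n+1)}$ queries
(Theorem~\ref{thm:main}). Ties among marginal costs are allowed.

Each platform runs a binary search for its own optimal bid, so each has a
pending question of the form ``is my optimal bid at least $\mu_j$?'' Sort these
questions by the marginal cost at $\mu_j$. A single test on the vector
$(\mu_1,\dots,\mu_m)$ shows either that the cheapest question has the answer yes
or that the most expensive one has the answer no (Lemma~\ref{lem:test}). In both
cases one search moves forward.

This lemma and the greedy rule for fractional knapsack (Lemma~\ref{lem:greedy})
are the only ingredients. The proof in~\cite{AGTZ25} first establishes that
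feasibility is monotone in a marginal-cost threshold, using an induction that
compares average and marginal costs. It then analyzes three subroutines, which
compute, check and round a threshold strategy, and it counts the candidates
eliminated by a weighted median. We need no threshold strategies and no medians,
and rounding reduces to two linear inequalities in one unknown.

The proof of the main theorem occupies Sections~\ref{sec:char}
and~\ref{sec:alg}. The two sections after them are complements.
Theorem~\ref{thm:lower} shows that no deterministic algorithm saves more than $m$
queries in the worst case. Theorem~\ref{thm:pred} shows that starting each
search at the predicted bid gives $O(m\log(\eta+2))$ queries for prediction
error $\eta$, which strengthens~\cite[Theorem~4]{AGTZ25}.

\subsection{Related Work}

\paragraph{Multi-platform autobidding.}
The model and the questions studied here come from~\cite{AGTZ25}, the closest
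earlier work. That paper describes the optimum as a greedy purchase in order of
marginal cost, and credits the continuous version of this description to
Aggarwal, Perlroth, Schvartzman and Zhao~\cite{APSZ24}. The underlying rule is
Dantzig's~\cite{Dan57}. Deng et al.~\cite{DGJLM23} study an advertiser who
controls per-channel budgets and targets under global constraints. Huang, Liu,
Yan and Wang~\cite{HLYW26} count trials in a different model, where feedback is
noisy and aggregated over platforms and an approximate optimum is acceptable.

\paragraph{Selection and resource allocation.}
If all bid increments have the same cost and there is no ROS constraint, the
problem amounts to selecting an element of known rank from $m$ sorted arrays.
Efficient algorithms for that problem and for the related resource allocation
problem are classical~\cite{GM79,FJ82,Hoc94}; see also~\cite{KKZZ19}. Our
algorithm adapts a folklore method for it: look at the middle element of every
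array and, depending on the sum of the middle indices, discard half of the array
with the smallest or the largest middle element. Bird~\cite{Bir10} presents the
case of two arrays. What we add is the test in Lemma~\ref{lem:test}. It makes
the method work when increments have unknown sizes, the optimum is fractional,
and lowering a bid can destroy feasibility.

\paragraph{Algorithms with predictions.}
Doubling search is due to Bentley and Yao~\cite{BY76}, and running it outward
from a predicted position is a standard first example of a learning-augmented
algorithm~\cite{MV22}. We use it unchanged on each platform. Oki and
Sakaue~\cite{OS23} use predictions to warm-start related discrete convex
minimization problems.

\section{Preliminaries}

There are $m$ platforms, and the bids on each are $0,1,\dots,n$. Bid $i$ on
platform $j$ yields value $v_j(i)$ at cost $c_j(i)$. Both functions are strictly
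increasing, and $v_j(0)=c_j(0)=0$. The \emph{marginal cost}
\[
  \mc_j(i)=\frac{c_j(i)-c_j(i-1)}{v_j(i)-v_j(i-1)},\qquad 1\le i\le n,
\]
is nondecreasing in $i$. We extend $v_j$ and $c_j$ to $[0,n]$ by linear
interpolation. A \emph{strategy} is a vector $\bid\in[0,n]^m$, with total value
$V(\bid)=\sum_j v_j(\mu_j)$ and total cost $C(\bid)=\sum_j c_j(\mu_j)$.
Inequalities between vectors are coordinatewise. Given a budget $B\ge0$ and an
ROS target $T\ge0$, a strategy is \emph{feasible} if
\[
  C(\bid)\le B \qquad\text{and}\qquad C(\bid)\le T\cdot V(\bid).
\]
It is \emph{optimal} if it maximizes $V$ among feasible strategies. An optimal
strategy exists because the feasible set is compact and contains $\mathbf 0$.

An algorithm knows $m,n,B$ and $T$. A \emph{query} names a platform $j$ and a
bid $i\in\{1,\dots,n\}$, and returns $v_j(i)$, $c_j(i)$ and $\mc_j(i)$. As
observed in~\cite{AGTZ25}, if marginal costs are not reported, one can compute
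them by also querying $i-1$, which at most doubles the number of queries.

\paragraph{The learning-augmented framework.}
In Section~\ref{sec:pred} the algorithm also receives a prediction
$\pred\in[0,n]^m$. Its \emph{error} is $\eta=\max_j|\hat\mu_j-\mu^o_j|$, where
$\opt$ is the optimal strategy fixed in Section~\ref{sec:char}; as
in~\cite{AGTZ25}, ties are resolved by platform index. The \emph{consistency} of
an algorithm is its worst-case number of queries when
$\floor{\pred}=\floor{\opt}$. Its \emph{robustness} is the worst case over all
predictions.

\section{Characterization of an Optimal Bidding Strategy}\label{sec:char}

In this section we recall why it is optimal to buy the cheapest value first.
Call the move from bid $i-1$ to bid $i$ on platform $j$ the \emph{step} $(j,i)$,
and call $\mc_j(i)$ its \emph{price}. A strategy $\bid$ \emph{starts} this step
if $\mu_j>i-1$ and \emph{completes} it if $\mu_j\ge i$. For convenience, each
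platform also has a dummy step $(j,n+1)$ of infinite price, which no strategy
starts.

Order all steps by price, breaking ties by $j$ and then by $i$, and write
$\prec$ for this total order. The steps of any one platform appear in their
natural order.

\begin{definition}[Greedy strategy]
A strategy is \emph{greedy} if, whenever it starts a step, it completes all
earlier steps.
\end{definition}

\begin{lemma}\label{lem:greedy}
Some optimal strategy is greedy.
\end{lemma}

\begin{proof}
A strategy takes some of the value offered by each step and pays that step's
price per unit. Given an optimal strategy, collect the same total value by going
through the steps in order, exhausting each before starting the next. The result
is a strategy, since each platform's steps are taken in their natural order, and
it is greedy. It uses the cheapest units of value, so it costs no more. With
equal value and no greater cost, it is feasible and hence optimal.
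\end{proof}

A greedy strategy is determined by its total value, so there is exactly one
greedy optimum. We denote it by $\opt$.

\section{The Interleaved Search Algorithm}\label{sec:alg}

In this section we prove the main theorem. For each platform $j$ the algorithm
keeps integers $\ell_j$ and $r_j$ with
\begin{equation}\label{eq:inv}
  0\le \ell_j\le\mu^o_j<r_j\le n+1 .
\end{equation}
The platform is \emph{closed} if $r_j=\ell_j+1$, and \emph{open} otherwise. A
\emph{probe} is an integer strategy $\bid$ with $\ell_j<\mu_j<r_j$ on open
platforms and $\mu_j=\ell_j$ on closed ones. We first show that any probe lets
us shrink one of the intervals.

\begin{lemma}\label{lem:test}
Assume that \eqref{eq:inv} holds and some platform is open, and let $\bid$ be a
probe. Among the steps $(j,\mu_j)$ of the open platforms, let $(a,\mu_a)$ be the
earliest and $(b,\mu_b)$ the latest. Say that $\bid$ \emph{passes} if all of the
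following hold:
\begin{enumerate}
  \item[\textup{(P1)}] $(a,\mu_a)\prec(j,r_j)$ for every closed platform $j$;
  \item[\textup{(P2)}] $C(\bid)\le B$;
  \item[\textup{(P3)}] $C(\bid)\le T\cdot V(\bid)$ or $\mc_a(\mu_a)\le T$.
\end{enumerate}
If $\bid$ passes, then $\mu^o_a\ge\mu_a$. Otherwise, $\mu^o_b<\mu_b$.
\end{lemma}

The test is a feasibility check with two adjustments. Condition (P1) is there
because $\opt$ may buy part of a step on a closed platform, which the probe does
not see. The second alternative in (P3) is there because buying at a price of at
most $T$ never breaks the ROS constraint.

\begin{proof}
Suppose that $\bid$ passes but $\mu^o_a<\mu_a$. Being greedy, $\opt$ starts no
step after $(a,\mu_a)$. In particular it does not start $(j,\mu_j)$ for open
$j\ne a$, nor, by (P1), $(j,\mu_j+1)$ for closed $j$. Hence $\opt\le\bid$, with
strict inequality at $a$. So $\bid$ has more value than the optimum and is
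infeasible, and (P2) and (P3) force $\mc_a(\mu_a)\le T$. Now raise coordinate
$a$ of $\opt$ to $\mu_a$. The new strategy is at most $\bid$, so it is within
budget. Its extra value is bought at prices of at most $T$, so it meets the ROS
constraint. This contradicts the optimality of $\opt$.

For the second claim, suppose that $\mu^o_b\ge\mu_b$; we show that $\bid$
passes. Being greedy, $\opt$ completes every step up to $(b,\mu_b)$. It does not
complete any $(j,r_j)$, so these steps come later, which gives (P1). It does
complete $(j,\mu_j)$ for every open $j$, and $\mu_j=\ell_j\le\mu^o_j$ for closed
$j$. Hence $\bid\le\opt$, which gives (P2). For (P3), assume $\mc_a(\mu_a)>T$.
Every step $(j,i)$ with $i>\mu_j$ comes after $(a,\mu_a)$, by the choice of $a$
if $j$ is open and by (P1) if $j$ is closed. So all the value added in going
from $\bid$ to $\opt$ has price above $T$, and
\[
  C(\bid)-T\cdot V(\bid)\;\le\;C(\opt)-T\cdot V(\opt)\;\le\;0.\qedhere
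\]
\end{proof}

Algorithm~\ref{alg:main} applies the lemma to the midpoints of the intervals
until every platform is closed. We write $\low=(\ell_1,\dots,\ell_m)$, and
$\mathbf e_j$ for the $j$th unit vector.

\begin{algorithm}[ht]
\DontPrintSemicolon
$\ell_j\gets0$ and $r_j\gets n+1$ for all $j$\;
\While{some platform is open}{
  $\mu_j\gets\floor{(\ell_j+r_j)/2}$ for all $j$\label{line:probe}\;
  query $\mu_j$ on each open platform $j$, unless it was queried before\;
  find $a$ and $b$ as in Lemma~\ref{lem:test}\;
  \leIf{$\bid$ passes}{$\ell_a\gets\mu_a$}{$r_b\gets\mu_b$}
}
\lIf{$\low=(n,\dots,n)$}{\Return{$\low$}}
$j\gets$ the platform whose step $(j,r_j)$ is earliest\label{line:last}\;
\Return{$\low+x\,\mathbf e_j$ for the largest $x\in[0,1]$ that makes it feasible}\;
\caption{\ibs}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
On every instance, \ibs\ returns the optimal fractional strategy $\opt$ after at
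most $m\ceil{\log_2(n+1)}$ queries.
\end{theorem}

\begin{proof}
We first prove correctness. Invariant \eqref{eq:inv} holds at the start, and
Lemma~\ref{lem:test} preserves it. Each $\ell_j$ is $0$ or a queried bid, and
each $r_j$ is $n+1$ or a queried bid, so the test uses only known quantities.
Every round shrinks an interval, so the loop ends, and then $\low=\floor{\opt}$.
If $\low=(n,\dots,n)$, we are done. Otherwise the step $(j,r_j)$ chosen in
line~\ref{line:last} is not a dummy. Since $\opt$ does not complete it, $\opt$
starts no step $(k,r_k)$ with $k\neq j$. Thus $\opt=\low+x\,\mathbf e_j$ for
some $x\in[0,1]$, and by optimality $x$ is the largest feasible choice. Both
constraints are linear in $x$ with known coefficients, so finding $x$ takes no
queries.

We now count queries. Platform $j$ is queried once for each interval
$[\ell_j,r_j)$ that it holds while open. The length of this interval starts at
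$n+1$, and an update takes it from $w$ to at most $\ceil{w/2}$. The platform is
therefore closed after at most $\ceil{\log_2(n+1)}$ queries.
\end{proof}

\section{A Lower Bound on Query Complexity}

An $\Omega(m\log n)$ lower bound appears in~\cite[Theorem~2]{AGTZ25}. We follow
its idea of hiding a separate search problem in each platform, and give explicit
instances in which the real-valued replies reveal only a comparison. Since
$\ceil{\log_2(n+1)}=\floor{\log_2 n}+1$, the resulting bound is within $m$ of
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Every deterministic algorithm that always returns an optimal strategy makes at
least $m\floor{\log_2 n}$ queries on some instance.
\end{theorem}

\begin{proof}
Let $B=m$ and $T=2$. For $\mathbf z\in\{1,\dots,n\}^m$, define
\[
  v_j(i)=\begin{cases} i/n & \text{if } i<z_j,\\ 1 & \text{if } i=z_j,\\
  1+i & \text{if } i>z_j,\end{cases}
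  \qquad\qquad c_j(i)=\max\{v_j(i),\,2v_j(i)-1\}.
\]
The price of $(j,i)$ is $1$ for $i\le z_j$ and $2$ for $z_j<i\le n$. Every
feasible strategy has $V\le C\le m$, and $\mathbf z$ is feasible with value $m$.
Any optimal $\bid$ thus has $V(\bid)=C(\bid)=m$, which forces $\bid\le\mathbf z$
and then $\bid=\mathbf z$. So the algorithm must identify $\mathbf z$.

The reply to query $i$ on platform $j$ depends only on $i$ and on whether $i$ is
below, equal to or above $z_j$. While $s\ge2$ candidates for $z_j$ remain, an
adversary can answer ``below'' or ``above'' so as to keep at least $\floor{s/2}$
of them. This does not restrict the other coordinates. Reducing $n$ candidates
to one therefore takes at least $\floor{\log_2 n}$ queries on each platform.
\end{proof}

\section{A Learning-Augmented Algorithm}\label{sec:pred}

Lemma~\ref{lem:test} holds for every probe, so the platforms need not use
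midpoints. Each may follow any search procedure that asks questions of the form
``is $\mu^o_j\ge i$?'' Given a prediction, platform $j$ sets
$p=\floor{\hat\mu_j}$ and runs the following \emph{doubling search}.
\begin{enumerate}
  \item Ask about $i=p+1$.
  \item If the answer is yes, ask about $i=p+2^s$ for $s=1,2,\dots$ until an
  answer is no. If it is no, ask about $i=p+1-2^s$ for $s=0,1,\dots$ until an
  answer is yes.
  \item Bisect the remaining interval $[\ell_j,r_j)$.
\end{enumerate}
Questions with $i\le\ell_j$ or $i\ge r_j$ are answered for free by
\eqref{eq:inv}. The only change to Algorithm~\ref{alg:main} is in
line~\ref{line:probe}: on an open platform, $\mu_j$ is now the bid in the first
unanswered question of its search.

\begin{theorem}\label{thm:pred}
Let $d_j=|\floor{\hat\mu_j}-\floor{\mu^o_j}|$. On every instance and for every
prediction, \ibs\ with doubling search returns $\opt$, and its number of queries
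is at most
\[
  2m+2\sum_{j=1}^m\ceil{\log_2(d_j+1)}\;=\;O(m\log(\eta+2)).
\]
\end{theorem}

\begin{proof}
The correctness argument for Theorem~\ref{thm:main} uses only that $\bid$ is a
probe, so it still applies. Each question costs at most one query. Fix $j$ and
let $t=\ceil{\log_2(d_j+1)}$, so that $p+1-2^t\le\mu^o_j<p+2^t$. The doubling
stops at an exponent $s\le t$, after at most $t+2$ questions in all, and leaves
an interval of length at most $2^t$. Bisection asks at most $t$ more. Summing
$2t+2$ over the platforms gives the first expression, and $d_j\le\ceil{\eta}$
gives the second.
\end{proof}

A correct prediction has $d_j=0$ for all $j$, and every prediction has
$d_j\le n$. This gives the following guarantees.

\begin{corollary}
\ibs\ with doubling search has consistency at most $2m$ and robustness at most
$2m+2m\ceil{\log_2(n+1)}$.
\end{corollary}

\section{Conclusion}

Although the budget and the ROS target couple the platforms, the optimal
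strategy can be found with one binary search on each. The coupling only decides
which search advances next. This gives a short proof of the main theorem
of~\cite{AGTZ25}, determines the deterministic query complexity to within an
additive $m$, and accommodates predictions by changing one line of the
algorithm.

After its first round, our algorithm makes at most one new query per round. An
advertiser can try bids on all platforms at once, so it would be useful to know
how few rounds of parallel queries are compatible with $O(m\log n)$ queries in
total.

\end{document}
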